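# On the Limits of Rank Relaxation for Low-rank M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative hard thresholding and related methods fit low-rank models by returning a matrix of larger rank than the true one. Under restricted strong convexity, the increase needed depends only on a condition number. We determine how large it must be without that assumption. For every $\varepsilon>0$, given some entries of a $p\times p$ positive semidefinite matrix of rank **two**, it is NP-hard to find a positive semidefinite completion of rank $p^{1-\varepsilon}$, even with inverse polynomial error. Similarly, given linear measurements of a matrix of rank **one**, it is NP-hard to fit them with any matrix of rank $p^{1-\varepsilon}$. In both results the promised rank and the exponent are optimal. Earlier NP-hardness results for completion at constant rank excluded only constant output rank. The reductions are deterministic and do not use the PCP theorem. The results extend to completion under a nuclear norm bound, to distance geometry, and to estimation from noisy samples.

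## 1 Introduction

A $p\times p$ matrix has too many parameters to be estimated from few observations, and the usual remedy is to assume that it has low rank. Minimizing a loss under a rank constraint is NP-hard, so efficient estimators weaken the constraint. Convex methods replace it by the nuclear norm [2]. Non-convex methods keep it but allow a rank larger than the true one [1, 3].

Jain, Tewari and Kar [1] gave a general guarantee for the second approach. Suppose the loss satisfies restricted strong convexity and smoothness (RSC/RSS) with condition number $\kappa$. Then iterative hard thresholding (IHT) with rank $32\kappa^2r^*$ approaches the best rank-$r^*$ value at a geometric rate. Later work improved the dependence on $\kappa$ [4]. In the sparse case, Lin, Mirrokni and Woodruff [5] showed conditionally that linear dependence is necessary.

These guarantees say nothing when RSC fails, as it does for strongly correlated measurements and for matrix completion. This raises the question of whether a larger rank helps by itself. Two trivial bounds are available: rank $p$ always suffices, and any $n$ consistent measurements can be fitted with rank $\sqrt{2n}$ [6, 7]. We show that neither exponent can be improved in polynomial time unless P = NP.

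### 1.1 Insufficiency of Existing Hardness Results for Low-rank Estimation

Positive semidefinite (PSD) completion is NP-hard for each fixed rank $r^*\ge2$ [8, 9]. Hardt, Meka, Raghavendra and Weitz [10] showed that it remains hard when rank $2r^*-1$ is allowed. Chawin and Haviv [11] obtained larger factors for large constant $r^*$. In these results the excluded rank does not grow with $p$, so they leave room for an algorithm that turns rank two into rank $\log p$. For general linear constraints over finite fields, Guruswami, Ren and Tang [12] obtained a subpolynomial gap under a rank-one promise.

More is known for sparse vectors. Subpolynomial gaps over the reals appear in [13, 14]. A polynomial gap for the closest vector and nearest codeword problems was proved in [15], and Song [16] made its exponent optimal. The shortest vector and minimum distance problems are treated in [17]. Placing a sparse vector on a diagonal turns sparsity into rank. However, the promised rank is then polynomially large, and the constraints are not observations of single entries.

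### 1.2 Overview of Results

Our main result, Theorem 3, gives the gap of rank two against rank $p^{1-\varepsilon}$ for PSD completion. Theorem 2 gives the gap of rank one against rank $p^{1-\varepsilon}$ for matrix regression, with no PSD requirement.

Both follow from Theorem 1, which concerns linear systems whose variables come in blocks. That theorem belongs to the line of work [15–17], and we claim no novelty for what it implies about sparse vectors. We prove it in full because we need two specific properties: the intended solution has at most one nonzero entry per block, and soundness tolerates inverse polynomial error.

The main tool is a gluing lemma. It says that sparse signed measures on compressed copies of a space, if pairwise consistent, all come from one sparse measure on the space itself. Several ingredients are borrowed:

- The compressions are the lossless expanders of Kalev and Ta-Shma [18].
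- Their $\ell_1$ property is due to Berinde et al. [19], and the descent argument follows expander decoding [20].
- The first recursion is modelled on that of Ben-Sasson and Sudan [21].
- Splitting a solution according to local assignments is an idea from [15].

### 1.3 Organization of the Paper

Section 2 fixes notation. Section 3 states the gluing lemma and Theorem 1 and applies them to matrix regression. Section 4 proves the main result. Section 5 gives consequences for estimation, and Section 6 concludes. Appendix A contains the remaining proofs.

## 2 Problem Setup and Notations

**Low-rank Matrix Regression.** Given rational $X_1,\dots,X_n\in\mathbb R^{p\times p}$ and $y_1,\dots,y_n$, the goal is a matrix $W$ of low rank with $\langle X_i,W\rangle=y_i$ for all $i$. We say that $W$ *fits within* $\delta$ if $|\langle X_i,W\rangle-y_i|\le\delta$ for all $i$.

**PSD Matrix Completion.** This is the case in which each measurement is one entry of $W$, and $W$ must be PSD.

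**Measures.** A *measure* is a real function $\nu$ on a finite set. Its *atoms* are the points where it is nonzero, and $\|\nu\|$ is its $\ell_1$ norm. Its image under a map $\pi$ is $(\pi\nu)(y)=\sum_{\pi(x)=y}\nu(x)$. Taking an image increases neither the norm nor the number of atoms. *Seeds* $a,b,c$ are elements of a prime field $\mathbb F_q$, uniformly distributed in expectations.

**Definition 1 (Lossless Family).** Maps $(\pi_a)_{a\in\mathbb F_q}$ are $(K,\eta)$-*lossless* if $\mathbb E_a|\pi_a(T)|\ge(1-\eta)|T|$ for every set $T$ of at most $K$ points.

**Definition 2 (Block System).** A *block system* has real variables $\nu_v(\alpha)$, where $v$ names a block and $\alpha\in\Sigma_v$. Each equation says that a variable, or the constant 1, equals a possibly empty sum of variables. The *length* of the system is the total number of variables, equations and occurrences of variables.

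The *residual* of an assignment is the sum of the absolute violations of the equations. A family $(\nu_v)$ is $M$-*sparse* if each $\nu_v$ has at most $M$ atoms. It is *pure* if each $\nu_v$ is zero or a unit point mass.

## 3 Gluing Sparse Measures

Our compressions are *jets* $J_af=(f(a),f'(a),\dots,f^{(s-1)}(a))$. The next lemma is a vector-valued form of the theorem of [18].

**Lemma 1.** *Let $\ell,h\le q$ and $h^s>K\ell sh$. On polynomials of degree less than $\ell$ with coefficients in $\mathbb F_q^d$, for any $d$, the family $(J_a)$ is $(K,\ell sh/q)$-lossless.*

**Definition 3 (Cube).** An $(L,r)$-*cube* consists of finite sets $V_I$, for $I\subseteq\{1,2,3\}$, and commuting maps $\pi^i_a:V_I\to V_{I\cup\{i\}}$, for $i\notin I$ and $a\in\mathbb F_q$. With $\eta=1/(8000r^2)$, we require that $q\ge1/\eta$ and that each family $(\pi^i_a)_a$ is $(20L,\eta)$-lossless. For any $2r$ distinct seeds $b_1,\dots,b_r,c_1,\dots,c_r$ we also require:

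- **(C1)** Each $y\in V_{\{2\}}$ is determined by $(\pi^3_{c_j}y)_j$.
- **(C2)** If $y_i\in V_{\{2\}}$ and $z_j\in V_{\{3\}}$ satisfy $\pi^3_{c_j}y_i=\pi^2_{b_i}z_j$ for all $i,j$, then some $f\in V_\emptyset$ has $\pi^3_{c_j}f=z_j$ for all $j$.

**Lemma 2 (Gluing).** *In an $(L,r)$-cube, let $\nu^i_a$ be measures on $V_{\{i\}}$ with at most $M\le L$ atoms each. Suppose*
$$\|\pi^j_b\nu^i_a-\pi^i_a\nu^j_b\|\le\delta\qquad\text{for all }i\ne j\text{ and all }a,b.$$
*Then some measure $\nu$ on $V_\emptyset$ with at most $2M$ atoms satisfies $\|\nu^i_a-\pi^i_a\nu\|\le2q^2\delta$ for all $i,a$.*

Both lemmas are proved in Appendix A. Repeated gluing lets a linear system of polynomial size describe a sparse measure on exponentially many strings.

**Theorem 1.** *For every $\varepsilon>0$ there is a deterministic polynomial-time algorithm that maps a Boolean circuit $\varphi$ to an integer $M\ge|\varphi|$ and a block system of length $N\le M^{1+\varepsilon}$ with the following properties.*

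1. *If $\varphi$ is satisfiable, the system has a pure solution.*
2. *Otherwise every $M$-sparse assignment has residual at least $1/M$.*

*Proof (sketch).* Start with a measure of total mass one on the satisfying assignments of $\varphi$. Replace it by its images under a cube, and require these to be consistent. By Lemma 2, sparse solutions of the new problem come from sparse solutions of the old one. A first recursion shortens the strings to polylogarithmic length. A second shortens them to $(1+O(\varepsilon))\log_2M$ bits, after which the measures can be written out. Appendix A gives the full proof. ∎

By padding $\varphi$, we always take $M$ to be sufficiently large.

### 3.1 Low-rank Matrix Regression

The Walsh transform converts rank into sparsity. For a measure $\mu$ on $\mathbb F_2^b$, write $\chi_\xi(\alpha)=(-1)^{\xi\cdot\alpha}$ and $\hat\mu(\xi)=\sum_\alpha\mu(\alpha)\chi_\xi(\alpha)$.

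**Lemma 3.** *Let $G$ be a matrix of rank at most $M$ with rows and columns indexed by $\mathbb F_2^b$. Suppose $|G(\xi,\xi')-G(\xi+\xi',0)|\le\delta$ for all $\xi,\xi'$. Define $\mu$ by $\hat\mu(\xi)=G(\xi,0)$. Then $|\mu(\alpha)|\le\delta$ for all but at most $M$ points $\alpha$.*

*Proof.* The symmetric matrix $(\hat\mu(\xi+\xi'))$ has eigenvalues $2^b\mu(\alpha)$. It is within $2^b\delta$ of $G$ in operator norm, so at most $M$ of its singular values exceed $2^b\delta$. ∎

From now on, embed each $\Sigma_v$ in $\mathbb F_2^{b_v}$, where $|\Sigma_v|<2^{b_v}\le2|\Sigma_v|$. The spare points get variables that occur in no equation. Putting unit mass on a spare point of each zero block, we may assume that a pure solution has a unit point mass, at a point $\alpha_v$, in every block.

**Theorem 2.** *For every $\varepsilon>0$, given $n\le p^2$ measurements, it is NP-hard to distinguish the following cases.*

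1. *Some $W=ww^\top$ with $w\in\{\pm1\}^p$ fits exactly.*
2. *No real matrix of rank at most $p^{1-\varepsilon}$ fits within $p^{-2}$.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$ and put $p=\lceil M^{1+\varepsilon}\rceil$. Then $p^{1-\varepsilon}\le M$ and $p\ge3N$. Reserve disjoint diagonal blocks $W_v$ of $W$, indexed by $\mathbb F_2^{b_v}$. Define $\nu_v$, a linear function of $W$, by $\hat\nu_v(\xi)=W_v(\xi,0)$. The measurements are the equations of the block system together with
$$W_v(\xi,\xi')=W_v(\xi+\xi',0).$$
There are at most $4N^2+N\le p^2$ of them.

Given a pure solution, set $w_v(\xi)=\chi_\xi(\alpha_v)$ and fill the remaining coordinates with ones. Then $ww^\top$ fits exactly.

Conversely, suppose $W$ has rank at most $M$ and fits within $p^{-2}$. Keep the $M$ largest entries in absolute value of each $\nu_v$, and set the others to zero. By Lemma 3 this changes each variable by at most $p^{-2}$. The residual is then at most $Np^{-2}<1/M$, so $\varphi$ is satisfiable. ∎

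Since $p^{1-\varepsilon}\ge n^{(1-\varepsilon)/2}$, the exponent in the bound $\sqrt{2n}$ is also optimal.

## 4 Positive Semidefinite Matrix Completion

In completion we can prescribe entries, but we cannot directly equate two unknown entries. A separate gadget for each equation $W_v(\xi,\xi')=W_v(\xi+\xi',0)$ would square the dimension and halve the exponent. We instead impose all these equations at once, using a nearly linear number of vectors whose intended positions lie in the plane.

**Theorem 3.** *For every $\varepsilon>0$, given a partial symmetric $p\times p$ matrix with observed entries in $\{-1,0,1,2,4\}$ and a fully observed diagonal, it is NP-hard to distinguish the following cases.*

1. *There is a PSD completion of rank two with integer entries in $[-4,4]$.*
2. *No PSD matrix of rank at most $p^{1-\varepsilon}$ fits within $p^{-7}$.*

*Proof.* Take the block system, $M$ and $p$ as in the proof of Theorem 2.

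**Reduction to additions.** Fix a block $v$ and let $b=b_v$. For $0\le j\le b$, $\xi\in\mathbb F_2^j$, $\beta\in\mathbb F_2^{b-j}$ and $c\in\mathbb F_2$, introduce a variable intended to equal
$$\sum\{\nu_v(\alpha):\ \xi\cdot\alpha_{\le j}=c,\ \alpha_{>j}=\beta\}.$$
For $j=0$ this is $\nu_v(\beta)$ or the constant 0. For $j\ge1$ it is a sum of two variables of level $j-1$, and we impose that equation. Let $x_{v,\xi}$ be the variable with $j=b$ and $c=0$.

Break the original equations into partial sums as well. There are now $O(N\log N)$ variables and equations. Each equation has the form $x=y+z$, where the constants 0 and 1 may appear. A pure solution gives every variable a value in $\{0,1\}$.

**Sums of vectors.** We describe the instance as a list of vectors with prescribed inner products. Suppose $u,u'$ have prescribed norms and are prescribed to be orthogonal. For signs $\sigma,\sigma'$, the notation $[\sigma u+\sigma'u']$ introduces a new vector $w$ with
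$$\|w\|_2^2=\|u\|_2^2+\|u'\|_2^2,\qquad\langle w,u\rangle=\sigma\|u\|_2^2,\qquad\langle w,u'\rangle=\sigma'\|u'\|_2^2.$$
If all prescribed values hold within $\delta$, then $\|w-\sigma u-\sigma'u'\|_2^2\le9\delta$.

**Modules.** A *module* on $\mathbb F_2^b$ has unit vectors $A_\xi,B_\xi$ for $\xi\in\mathbb F_2^b$. Every $A$-vector is prescribed to be orthogonal to every $B$-vector, across all modules. For $g$ equal to zero or a standard basis vector, introduce the $2^{b+1}$ vectors $[A_\xi\pm B_{\xi+g}]$ and prescribe
$$\big\langle[A_\xi+B_{\xi+g}],\,[A_{\xi'}-B_{\xi'+g}]\big\rangle=0\qquad\text{for all }\xi,\xi'.\tag{1}$$
A module thus has $O(b2^b)$ vectors. Its *measure* $\mu$ is defined by $\hat\mu(\xi)=\langle A_\xi,A_0\rangle$. A *link* $\hat\mu(\xi)=\sigma\hat\mu'(\xi')$ between two modules is the prescription
$$\big\langle[A_0+B'_0],\,[A_\xi-\sigma B'_{\xi'}]\big\rangle=0.$$

**The instance.** We use three kinds of modules.

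- Each variable $x$ has a module on $\mathbb F_2$. We write $\tau(x)$ for its coefficient $\hat\mu(1)$, which is intended to be $2x-1$. For the constants 1 and 0 we use $\hat\mu(0)$ and $-\hat\mu(0)$ of any module.
- Each block $v$ has a module on $\mathbb F_2^{b_v}$ with measure $\mu_v$, and links $\hat\mu_v(\xi)=\tau(x_{v,\xi})$ for all $\xi$.
- Each equation $x=y+z$ has a module on $\mathbb F_2^2=\{0,\xi_1,\xi_2,\xi_3\}$. Its coefficients at $\xi_1,\xi_2,\xi_3$ are linked to $-\tau(x),\tau(y),\tau(z)$.

In each module of the third kind, put $P=[A_0+B_{\xi_1}]$ and $P'=[-A_{\xi_3}+B_{\xi_2}]$, and prescribe
$$\langle P,P'\rangle=0,\qquad\big\langle[P+P'],\,[A_0-B_0]\big\rangle=2.\tag{2}$$
There are $O(N\log N)\le p$ vectors in all. We pad to $p$ with unconstrained unit vectors.

**Completeness.** Given a pure solution, choose a point $\alpha$ for each module and set
$$A_\xi=(\chi_\xi(\alpha),0),\qquad B_\xi=(0,\chi_\xi(\alpha)).$$
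This satisfies (1). A block module uses $\alpha_v$, and a variable module uses the point with $\tau(x)=2x-1$.

For an equation, the signs $-\tau(x),\tau(y),\tau(z)$ sum to $-1$, so their product is 1. They are therefore the values $\chi_1,\chi_2,\chi_3$ of the three nontrivial characters at some point, which we choose. All links hold. The inner products in (2) equal $\chi_1\chi_2-\chi_3=0$ and $1-\chi_1-\chi_2-\chi_3=2$. Taking the padding vectors to be $(1,0)$, all vectors lie in $\mathbb Z^2$ and have length at most 2.

**Soundness.** Suppose a PSD matrix of rank at most $M$ fits within $\delta=p^{-7}$. Write it as a Gram matrix, and let $\approx$ denote equality up to $O(\sqrt\delta)$. All vectors have bounded length, and each bracket is within $O(\sqrt\delta)$ of the sum it names. Using (1) for $g$ and then for 0 gives
$$\langle A_\xi,A_{\xi'}\rangle\approx\langle B_{\xi+g},B_{\xi'+g}\rangle\approx\langle A_{\xi+g},A_{\xi'+g}\rangle.$$
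At most $b$ such steps lead from $(\xi,\xi')$ to $(\xi+\xi',0)$. By Lemma 3, all but $M$ values of $\mu_v$ are $O(b_v\sqrt\delta)$.

Every link holds up to $\approx$, and (2) gives $\hat\mu(\xi_1)+\hat\mu(\xi_2)+\hat\mu(\xi_3)\approx-1$. So the assignment $x=(1+\tau(x))/2$ satisfies $x\approx y+z$ for every addition. It follows that
$$2x_{v,\xi}=\hat\nu_v(0)+\hat\nu_v(\xi)+O(N\sqrt\delta).$$
The link at $\xi=0$ gives $\hat\nu_v(0)=1+O(N\sqrt\delta)$. The other links then give $\hat\nu_v=\hat\mu_v+O(N\sqrt\delta)$, and hence $\nu_v=\mu_v+O(N\sqrt\delta)$ pointwise.

Keeping the $M$ largest entries of each $\nu_v$ therefore changes each variable by $O(N\sqrt\delta)$. The resulting $M$-sparse assignment has residual $O(N^2\sqrt\delta)=O(p^{-3/2})<1/M$ in the block system. Thus $\varphi$ is satisfiable. ∎

Rank two cannot be lowered, since rank-one completion with an observed diagonal is solved by propagating signs. The tolerance must also be inverse polynomial. Semidefinite programming followed by a random projection [22] achieves error $\delta$ with rank $O(\delta^{-2}\log p)$. We have not optimized the exponent 7.

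## 5 High Dimensional Statistical Estimation

**Completion with a Nuclear Norm Bound.** Many completion methods control the nuclear norm instead of imposing a PSD constraint. Let $t$ be the sum of the observed diagonal in Theorem 3. Every completion has nuclear norm at least $t$, and in the first case a rank-two completion attains this value.

**Corollary 1.** *Given that a rank-two completion of minimum nuclear norm $t$ exists, it is NP-hard to find any real matrix of rank at most $p^{1-\varepsilon}$ and nuclear norm at most $t+p^{-17}$ that fits within $p^{-17}$.*

*Proof.* Write such a matrix as $W=UV^\top$, where $U,V$ have $\operatorname{rank}W$ columns and $\|U\|_F^2=\|V\|_F^2=\|W\|_*$. Then
$$\|U-V\|_F^2=2\|W\|_*-2\operatorname{tr}W\le4p^{-16}.$$
Together with the bound on the diagonal, this shows that the rows of $U$ have length at most 3. So the PSD matrix $UU^\top$ is entrywise within $6p^{-8}$ of $W$, and it fits within $p^{-7}$. ∎

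**Distance Geometry.** Add the origin as a point, and convert each observed inner product into a squared distance. Theorem 3 then gives the following.

**Corollary 2.** *Given some of the distances among $p$ points of the plane, not necessarily distinct, it is NP-hard to realize these distances in dimension $p^{1-\varepsilon}$.*

**Noisy Samples.** Suppose the measurements $X_1,\dots,X_n$ are known. Each of $T$ samples consists of a uniform index $i$ and the value $\langle X_i,W^*\rangle$ plus independent noise. The noise may have any fixed, efficiently samplable distribution. The prediction error of $W$ is $\frac1n\sum_i\langle X_i,W-W^*\rangle^2$.

**Corollary 3.** *Fix $\varepsilon,c,C>0$ and assume $\mathrm{NP}\ne\mathrm{RP}$. No randomized polynomial-time estimator of rank at most $p^{1-\varepsilon}$ achieves prediction error $p^CT^{-c}$ with probability $2/3$ for all designs and all rank-one $W^*\in\{\pm1\}^{p\times p}$. The same holds for PSD estimators in the completion of rank-two PSD matrices with entries in $[-4,4]$.*

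*Proof.* Take an instance of Theorem 2 or 3 and set $T=\lceil p^{(C+16)/c}\rceil$. Generate samples using the values $y_i$, and run the estimator for its time bound. In the first case the samples have the correct distribution. Error $p^{-16}$ then implies a fit within $p^{-7}$, because $n\le p^2$. In the second case no admissible matrix fits this well. Rank, positive semidefiniteness and fit can all be checked in polynomial time, so this places NP in RP. ∎

## 6 Discussion and Conclusions

Under RSC and RSS, the rank that IHT needs does not depend on the dimension. Without such assumptions, no polynomial-time method can guarantee rank $p^{1-\varepsilon}$ unless P = NP, even when the true rank is one or two. Some assumption on the design is therefore needed to explain why a moderately larger rank works.

Two questions remain open. First, our completion results use either the PSD constraint or a tight nuclear norm bound, and we do not obtain a polynomial gap for completion with neither. Second, our results concern estimators whose output has low rank. They give no lower bound on the number of samples needed by estimators of unrestricted rank.

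## A Proofs for Section 3

### A.1 Proof of Lemma 1

We follow [18]. Identify $\mathbb F_q^d$ with the field $\mathbb F_{q^d}$, and let $T$ be a nonempty set of at most $K$ polynomials. For $Q(Y_0,\dots,Y_{s-1})$ with individual degrees less than $h$, write $Q[f]=Q(f,f',\dots,f^{(s-1)})$. This polynomial has degree less than $D=\ell sh$. Since $h^s>KD$, some nonzero $Q_0$ has $Q_0[f]=0$ for all $f\in T$.

Let $Q_{i+1}$ be the derivative of $Q_i$ with respect to the last variable occurring in $Q_i$. As $h\le q$, this sequence ends in a nonzero constant. Let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Call $a$ *good* for $f$ if $Q_{i(f)+1}[f](a)\ne0$. Fewer than $D$ seeds are not good for $f$.

Suppose $a$ is good for distinct $f,g\in T$ and $J_af=J_ag$. The index $i(f)+1$ is the first at which the sequence is nonzero on this common jet, so $i(f)=i(g)=i$. Let $Y_j$ be the last variable of $Q_i$.

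The difference $\Delta=g-f$ vanishes at $a$ to some exact order $u$ with $s\le u<\ell\le q$. So $\Delta^{(j')}$ has exact order $u-j'$ for each $j'<s$. In the Taylor expansion of $Q_i[g]-Q_i[f]$, the term $Q_{i+1}[f]\Delta^{(j)}$ has order $u-j\ge1$. Every other term has larger order. This contradicts $Q_i[g]=Q_i[f]=0$.

Hence $|J_a(T)|$ is at least the number of $f$ for which $a$ is good. Averaging over $a$ proves the lemma. ∎

### A.2 Proof of Lemma 2

**Defects.** Let $(\pi_a)$ be $(K,\eta)$-lossless, and let $\nu$ have at most $K$ atoms. Order the atoms by decreasing absolute weight, breaking ties in a fixed way. An atom is a *leader* under $\pi_a$ if it comes first in its fibre.

An initial segment $T$ of this order contains $|T|-|\pi_a(T)|$ non-leaders. Summation by parts shows that the non-leaders have expected total absolute weight at most $\eta\|\nu\|$. Define the *defect* of a non-leader $x$ to be $|\nu(x)|$, and that of a leader to be $|(\pi_a\nu)(\pi_ax)-\nu(x)|$. The expected total defect is at most $2\eta\|\nu\|$, and
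$$\mathbb E_a\|\pi_a\nu\|\ge(1-2\eta)\|\nu\|.\tag{3}$$

Put $N_i=\mathbb E_a\|\nu^i_a\|$. Consistency and (3) give
$$(1-2\eta)N_i\le N_1+\delta.\tag{4}$$

**Claim.** *Suppose the measures are consistent within $\delta$, have at most $3M$ atoms each, and satisfy $N_1>\delta/\eta$. Then there are $f\in V_\emptyset$ and $\omega\ne0$ such that $\nu^2_b(\pi^2_bf)/\omega\ge0.7$ for at least $3/4$ of the seeds $b$.*

*Proof of the claim.* By (4), $N_2,N_3\le2N_1$. Draw independent seeds $a,b_0,\dots,b_r,c_1,\dots,c_r$. Let $x$ be an atom of $\nu^1_a$ with weight $\omega$. Call a number *small* if its absolute value is less than $|\omega|/10$. We subject $x$ to the following tests in order, stopping at the first failure.

*(i)* For each $b=b_i$, test that the defect of $x$ under $\pi^2_b$ is small. Then test that $\pi^2_b\nu^1_a-\pi^1_a\nu^2_b$ is small at $\pi^2_bx$. If both tests succeed, the $\pi^1_a$-fibre over $\pi^2_bx$ contains an atom of $\nu^2_b$. Let $y_i$ be its leader, and test that the defect of $y_i$ under $\pi^1_a$ is small. Do the same for each $c_j$, obtaining an atom $z_j$ of $\nu^3_{c_j}$. The weights of $y_i$ and $z_j$ are then within $0.3|\omega|$ of $\omega$.

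*(ii)* For each $(b,c)=(b_i,c_j)$, put $\sigma=\pi^3_c\nu^2_b$. Test that the defects of $y_i$ under $\pi^3_c$ and of $z_j$ under $\pi^2_b$ are small. Test that $\sigma-\pi^2_b\nu^3_c$ is small at $\pi^2_bz_j$. Now $\pi^3_cy_i$ and $\pi^2_bz_j$ are atoms of $\sigma$ of absolute weight at least $|\omega|/2$. Test that both have small defect under $\pi^1_a$.

If $x$ passes, the last two atoms are leaders of the same fibre, namely the one over $\pi^2_b\pi^3_cx$. Therefore
$$\pi^3_{c_j}y_i=\pi^2_{b_i}z_j\qquad(0\le i\le r,\ 1\le j\le r).\tag{5}$$

There are $3(2r+1)+5r(r+1)\le20r^2$ tests. Each atom that passes a defect test is a leader. So, among the atoms $x$ that reach a given test, the point examined in that test determines $x$. The total absolute weight failing there is thus at most ten times a total defect or a consistency error.

In each defect test, the seed applied is independent of the measure it is applied to. The expected weight failing one test is therefore at most $40\eta N_1$, and that failing any test is at most $N_1/10$.

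The seeds $b_1,\dots,b_r,c_1,\dots,c_r$ are distinct with probability at least $0.9$, independently of $a$. By averaging, we can fix $a$, $x$ and distinct values of these seeds so that $x$ passes for at least $3/4$ of the choices of $b_0$.

The points $y_1,\dots,y_r,z_1,\dots,z_r$ do not depend on $b_0$. Let $f$ be given by (C2). For each passing $b_0$, (5) gives $\pi^3_{c_j}y_0=\pi^3_{c_j}\pi^2_{b_0}f$ for all $j$. By (C1), $y_0=\pi^2_{b_0}f$. This proves the claim.

**Choosing the measure.** For $Z\subseteq V_\emptyset$ let
$$\Phi(Z)=\mathbb E_b\,|\operatorname{supp}\nu^2_b\cup\pi^2_b(Z)|.$$
Starting from $Z=\emptyset$, keep adding points as long as some new point increases $\Phi$ by at most $1/4$. While $|Z|\le2M$ we have $(1-\eta)|Z|\le\Phi(Z)\le M+|Z|/4$. So the process stops with $|Z|<2M$.

Let $\nu$ minimize $\mathbb E_b\|\nu^2_b-\pi^2_b\nu\|$ among measures on $Z$. The differences $\nu^i_a-\pi^i_a\nu$ have at most $3M$ atoms and are still consistent within $\delta$.

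Suppose the claim applied to these differences. Its point $f$ would increase $\Phi$ by at most $1/4$, so $f\in Z$. Adding mass $0.7\omega$ at $f$ would then lower the objective by at least $0.35|\omega|$, a contradiction.

Hence the differences have $N_1\le\delta/\eta$. By (4), each of their three averages is at most $2q\delta$. Each single norm is at most $q$ times its average. ∎

### A.3 Reducing to Short Strings

Fix $0<\varepsilon\le1/2$. Let $\varphi$ have at most $m$ inputs and at most $m$ gates, with $m$ sufficiently large. Put
$$L=m^{\lceil16/\varepsilon\rceil},\qquad s=\lceil3\log_2L\rceil,\qquad\bar k=s^{40}.$$

A *circuit network* of width $k$ is a rooted directed graph in which every node lies on an edge. Its size is the number of nodes and edges. Each node $v$ has a set $\Omega_v\subseteq\{0,1\}^k$. Each edge $(u,v)$ has a map $C:\Omega_u\to\Omega_v$, given by a circuit with at most $k$ gates of fan-in two that decides membership in $\Omega_u$ and computes $C$.

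A $\delta$-*solution* consists of measures $\nu_v$ on $\Omega_v$ such that $\|\nu_v-C\nu_u\|\le\delta$ on each edge and the total mass at the root is within $\delta$ of 1. We start with one node and an identity loop, where $\Omega$ is the set of satisfying assignments of $\varphi$.

A *transcript* of an edge is a triple $Z=(x,g,y)$ listing an input $x\in\Omega_u$, the gate values and the output. Each part is padded with zeros to a chosen length $k'\ge k$. Over any field, transcripts are exactly the vectors satisfying $O(k')$ *local conditions*. Each condition names three distinct coordinates and a set of allowed triples in $\{0,1\}^3$.

**Lemma 4.** *Let $\bar k\le k\le L$. A circuit network of width $k$ and size $S$ can be transformed in polynomial time into one of width at most $k^{3/4}$ and size at most $k^4S$. Pure exact solutions carry over. For $M\le L$, an $M$-sparse $\delta$-solution of the new network yields a $2M$-sparse $k^4\delta$-solution of the old one.*

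*Proof.* Let $w=\lceil k^{1/3}\rceil$ and $k'=w^3$, and take a prime $q$ between $16000sw^3$ and twice that number. View a padded string as a polynomial over $\mathbb F_q$ in three variables, of degree less than $w$ in each. A transcript is such a polynomial with coefficients in $\mathbb F_q^3$.

Let $\pi^i_a$ take the jet at $a$ in variable $i$. These maps form an $(L,w)$-cube. Losslessness is Lemma 1 with $h=2$, and (C1) is uniqueness of interpolation. For (C2), interpolate $f$ in the second variable through the values recorded in $y_1,\dots,y_w$. Then $\pi^3_{c_j}f$ and $z_j$ agree at $w$ values of that variable, so they are equal.

For a local condition $\lambda$, let $R_\lambda Z$ list the coefficients of the at most three powers of the first variable that involve the coordinates of $\lambda$. Then $R_\lambda Z$ determines whether $\lambda$ holds, and $R_\lambda$ commutes with $\pi^2_b$.

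For each old node $u$, create nodes $(u,a)$ intended to hold $\pi^1_ax$. The new root is $(\text{root},0)$. For each old edge $\gamma=(u,v)$, create the following.

- Nodes $(\gamma,i,a)$ holding $\pi^i_aZ$. For $i<j$, a node holding $\pi^i_a\pi^j_bZ$ receives edges from $(\gamma,i,a)$ and $(\gamma,j,b)$.
- Nodes $(\gamma,\lambda,a)$ holding $(\pi^1_aZ,R_\lambda Z)$, whose sets $\Omega$ contain only the values satisfying $\lambda$. A node holding the image of this pair under $\pi^2_b$ receives edges from $(\gamma,\lambda,a)$ and $(\gamma,2,b)$.
- Edges from $(\gamma,1,a)$ to $(u,a)$ and to $(v,a)$, extracting the first and third components.

All other sets $\Omega$ are whole vector spaces, encoded in binary. Each edge needs $O(s^2w^2\log^2q)\le k^{3/4}$ gates. The size grows by a factor $O(kq^2)\le k^4$. A pure solution extends by the intended values.

Now take an $M$-sparse $\delta$-solution. For each $\gamma$, Lemma 2 gives a measure $\mu_\gamma$ with at most $2M$ atoms whose images are within $O(q^2\delta)$ of the measures at $(\gamma,i,a)$. The difference
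$$\nu_{(\gamma,\lambda,a)}-(\pi^1_a,R_\lambda)\mu_\gamma$$
has image of norm $O(q^2\delta)$ under every $\pi^2_b$. By Lemma 1 and (3), its own norm is $O(q^2\delta)$.

The first term of this difference vanishes on values violating $\lambda$. So the part of $\mu_\gamma$ violating $\lambda$ has image of norm $O(q^2\delta)$ under every $\pi^1_a$. By (3), that part has norm $O(q^2\delta)$. Deleting all atoms that are not transcripts thus changes $\mu_\gamma$ by $O(kq^2\delta)$.

Define $\nu_u$ as the appropriate input or output marginal of the cleaned $\mu_\gamma$, for any edge $\gamma$ at $u$. Every such choice has images within $O(kq^2\delta)$ of the measures $\nu_{(u,a)}$. By (3), any two choices differ by $O(kq^2\delta)$. Total mass is preserved up to the same error, which is at most $k^4\delta$. ∎

Apply Lemma 4 until the width is below $\bar k$. This takes $O(\log\log m)$ rounds. Since $4\sum_{i\ge0}(3/4)^i=16$, both size and error grow by a factor of at most $m^{16}$.

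### A.4 Reducing to Nearly Linear Alphabets

Let $h=\lceil\bar k^{2/\varepsilon}\rceil$, and let $t$ be least with $h^{t-3}\ge L$. Take a new prime $q$ between $10^5\bar k^2h$ and twice that number. Then $t\le\bar k$ and $q\le h^{1+2\varepsilon}$, so
$$q=(\log L)^{O(1)},\qquad q^t\le L^{1+2\varepsilon+o(1)}.\tag{6}$$

For $\ell\le3\bar k$, let $H_\ell$ be the space of forms of degree $\ell-1$ in $X,Y$ over $\mathbb F_q$. Use coordinates in the basis $X^{\ell-1-j}Y^j/((\ell-1-j)!\,j!)$. Then $\partial_X$ deletes the last coordinate and $\partial_Y$ deletes the first. Put $\partial_a=\partial_X+a\partial_Y$.

**Lemma 5.** *If $\ell-e\ge t$, the family $(\partial_a^e)$ on $H_\ell$ is $(20L,1/32000)$-lossless. If $\ell-4e\ge t$, the spaces $V_I=H_{\ell-|I|e}$ with $\pi^i_a=\partial_a^e$ form an $(L,2)$-cube.*

*Proof.* For $i<t$, the form $\partial_a^ef$ determines
$$\partial_a^{\ell-1-i}\partial_Y^if=(\ell-1-i)!\,(\partial_Y^if)(1,a).$$
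So it determines the jet of length $t$ of $f(1,Y)$ at $a$, and Lemma 1 applies.

For $b\ne c$, a change of variables turns $\partial_b,\partial_c$ into $\partial_X,\partial_Y$. Hence a form with at least $2e$ coordinates is determined by its images under $\partial_b^e$ and $\partial_c^e$. Moreover, any pair $y,z$ with $\partial_c^ey=\partial_b^ez$ arises as such images. The first fact gives (C1).

For (C2), choose $f$ with images $y_1,z_1$ and subtract its images throughout, so that $y_1=z_1=0$. Then $\partial_{c_1}^ey_2=0$ and $\partial_{b_1}^ez_2=0$. The form $\partial_{c_2}^ey_2=\partial_{b_2}^ez_2$ is killed by both $\partial_{b_1}^e$ and $\partial_{c_1}^e$, so it is zero. Now $z_2$ is killed by $\partial_{b_1}^e$ and $\partial_{b_2}^e$, so $z_2=0$. ∎

A *differential network* has a root, and each node $v$ carries a measure on $H_{\ell_v}$, where $t\le\ell_v\le3\bar k$. The *excess* of $v$ is $\ell_v-t$. Each constraint has the form
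$$\nu_v=\sum_j(f\mapsto Tf+g_j)\,\nu_{u_j},\tag{7}$$
with at most eight terms. Here $T$ is a homogeneous differential operator whose coefficients are polynomials of degree at most 3. It lowers degrees by some $d\ge0$, called its *drop*. Size and $\delta$-solutions are defined as before, with constraints in place of edges.

**Converting the circuit network.** Each node becomes a node on $H_{\bar k}$. Each edge $\gamma=(u,v)$ gets a transcript node on $H_{3\bar k}$. It is joined to $u$ by a chain of $2\bar k$ constraints with operator $\partial_X$, and to $v$ by a chain with operator $\partial_Y$.

For a local condition $\lambda$ on coordinates $j_1,j_2,j_3$, let
$$T_\lambda=(Y\partial_Y-j_1)(Y\partial_Y-j_2)(Y\partial_Y-j_3).$$
Its image is exactly the set of forms in which those three coordinates vanish. For each allowed triple $\beta$, create a node, and let $g_\beta$ have the values $\beta$ on those coordinates and zeros elsewhere. Impose
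$$\nu_\gamma=\sum_\beta(f\mapsto T_\lambda f+g_\beta)\,\nu_{(\gamma,\lambda,\beta)}.$$

Pure solutions carry over, using only the node with the correct $\beta$. Conversely, in a $\delta$-solution the part of $\nu_\gamma$ violating $\lambda$ has norm at most $\delta$. Deleting the non-transcripts and taking marginals gives an $O(\bar k\delta)$-solution of the circuit network with the same sparsity bound. The size grows by a factor $O(\bar k)$, and all drops are 0 or 1.

**Lemma 6.** *Suppose all excesses are at most $E$ and all drops are at most $d$, where $d\ge1$ and $E\ge\max(10,2d+6)$. Put $e=\lfloor E/5\rfloor$. In polynomial time one can construct a differential network with excesses at most $E-e$, drops at most $d+3$, and size larger by a factor $q^{O(1)}$. Pure exact solutions carry over. For $M\le L$, an $M$-sparse $\delta$-solution of the new network yields a $2M$-sparse $q^{O(1)}\delta$-solution of the old one.*

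*Proof.* Call a node *high* if its excess exceeds $E-e$, and *low* otherwise. The new nodes are pairs $(v,P)$, intended to hold $Pf$. For low $v$ we allow the operators $P=\partial_b^j$. For high $v$ we allow $P=\partial_a^e\partial_b^j$. In both cases $j\ge0$, and the order of $P$ is at most the excess of $v$. Equal operators give the same node. The new root is any node above the old root.

Impose $\nu_{(v,P\partial_c)}=\partial_c\nu_{(v,P)}$ whenever both nodes exist. If the $u_j$ in a constraint (7) are low, then so is $v$, and we keep the constraint on the nodes with $P=1$.

Otherwise $v$ has excess greater than $E-e-d\ge e+3$. By the Leibniz rule, $\partial_a^{e+3}T=T_a\partial_a^e$ for an operator $T_a$ with coefficients of degree at most 3 and drop at most $d+3$. For every $a$ we impose
$$\nu_{(v,\partial_a^{e+3})}=\sum_j(f\mapsto T_af+\partial_a^{e+3}g_j)\,\nu_{(u_j,\partial_a^e)}.$$
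A pure solution extends by taking images.

Now take an $M$-sparse $\delta$-solution. For low $v$, set $\nu_v=\nu_{(v,1)}$. A high node $v$ has excess at least $4e$, and the measures $\nu_{(v,\partial_a^e)}$ are consistent within $2e\delta$. Using them for all three families, Lemmas 2 and 5 glue them into a measure $\nu_v$ with at most $2M$ atoms. In both cases $\|\nu_{(v,P)}-P\nu_v\|\le q^{O(1)}\delta$ for all $P$. This also controls the mass at the root.

For a replaced constraint, the difference between the two sides of (7) has at most $18M$ atoms. Its image under every $\partial_a^{e+3}$ has norm at most $q^{O(1)}\delta$. Lemma 5 and (3) give a bound of the same form for the difference itself. ∎

### A.5 Proof of Theorem 1

Let $R=\lceil\log_{10/9}(3\bar k)\rceil=O(\log\log L)$. Starting from $E=3\bar k$, apply Lemma 6 while $E\ge6R+10$. Each round multiplies $E$ by at most $9/10$. So there are at most $R$ rounds, the drops stay at most $3R+1$, and the hypothesis of the lemma always holds. Size and error grow by $q^{O(R)}=L^{o(1)}$. By (6), each final space has at most
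$$q^{t+6R+10}\le L^{1+2\varepsilon+o(1)}$$
elements.

Write out each constraint (7) point by point, and add the equation saying that the root has mass 1. This is a block system, constructed in time polynomial in $L$. Its length is
$$N\le m^{16}L^{1+2\varepsilon+o(1)}\le L^{1+3\varepsilon+o(1)}.$$
Let $\rho=O(\log\log L)$ be the total number of rounds in both recursions, and set $M=\lfloor L/2^\rho\rfloor=L^{1-o(1)}$. Then $N\le M^{1+4\varepsilon}$ for large $m$.

If $\varphi$ is satisfiable, a point mass at a satisfying assignment carries over to a pure solution.

Conversely, suppose an $M$-sparse assignment has residual $\delta<1/M$. Undo the rounds one at a time. The sparsity never exceeds $L$, so Lemmas 4 and 6 apply throughout. We obtain a measure on the satisfying assignments of $\varphi$ whose total mass differs from 1 by at most $m^{16}L^{o(1)}\delta<1$. This measure is nonzero, so $\varphi$ is satisfiable. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎
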